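# A Sharp Lower Bound on the Number of Critical Regions in Box-Constrained Multi-Parametric Quadratic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Combinatorial methods for multi-parametric quadratic programming (mpQP) aim to visit little more than the optimal active sets. This paper determines how few such sets there can be when the variables have two-sided bounds and the parameter ranges over $\mathbb R^n$. For every positive definite Hessian there are at least $\sum_k2^ki_k$ of them, where $i_k$ counts the independent sets of $k$ rows of the matrix through which the parameter enters the cost. For every Hessian, a suitable constant offset in the linear term attains this number. In non-degenerate problems the bound counts full-dimensional critical regions. If it is attained and the empty set is optimal, the combinatorial tree can be explored without upward steps. As a consequence, almost every model predictive controller with $n$ states, $n_u$ inputs, horizon $N$ and only input bounds has at least $\sum_{k\le n}2^k\binom{n_uN}{k}$ critical regions. For a class of stable single-input plants of every order with expensive control, this is the exact number at every horizon. Weaker bounds are proved for bounded parameter sets and for polytopic input constraints.**

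## I. INTRODUCTION

Explicit model predictive control (MPC) solves a multi-parametric quadratic program (mpQP) offline and stores one affine law for each critical region (CR) [1], [2]. The combinatorial approach finds the regions by searching a tree of candidate active sets [3]. Ahmadi-Moshkenani, Johansen and Olaru [4] avoid most candidates that are feasible but not optimal by moving downward and upward in this tree from optimal sets already found. Related connected-graph methods appear in [5], [6]. An algorithm whose cost is linear in the number of regions of a non-degenerate problem is given in [7].

These developments bring the work close to the number of optimal active sets, so their prospects for high-order systems depend on that number. The known exponential lower bounds concern specially constructed problems [8], [9]. They leave open whether a typical plant, or a well-tuned cost, has a small solution. Structural results for input-constrained and finite-horizon problems can be found in [10], [11]. For $m$ bounded variables and $n$ parameters, an elementary bound of order $m^{n-1}$ follows from letting the parameter tend to infinity, but it sees only unbounded regions. To the author's knowledge, no sharp bound valid for every Hessian has been given.

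This paper proves such a bound for two-sided constraints. With a diagonal Hessian and generic bounds, the regions are the cells of a hyperplane arrangement and are counted by Zaslavsky's formula [12]. We show that coupling the variables can never lower the number of optimal active sets below this count. For generic data, *there are at least as many optimal active sets in the whole tree as there are feasible active sets in levels $0$ to $n$*. We also show that the upward steps of [4] can be needed, when starting from an optimal empty set, only if this minimum is exceeded.

The proof combines Brouwer's theorem with the reverse Sauer inequality [13]. The equality case uses the theory of lopsided, or ample, set families [14]–[16], whose relation to arrangements is known from [14], [17]. Hard state constraints are not covered, except where they stay inactive.

Section II sets up the problem. Section III presents the bound, its equality case and two extensions. Section IV applies the results to MPC, and Section V concludes the paper.

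## II. COMBINATORIAL APPROACH TOWARDS BOX-CONSTRAINED MPQP

Consider

$$\min_z\ \tfrac12z^\top Hz+(Fx+b)^\top z\quad\text{s.t.}\quad \underline z\le z\le\overline z,\tag{1}$$

with $z\in\mathbb R^m$, $x\in\mathbb R^n$, $H\succ0$ and finite bounds $\underline z<\overline z$. We write $F_I$ for the rows of $F$ indexed by $I$, and $\mathbb I$ for the identity matrix.

*Remark 1.* The problem $\min\frac12z^\top H_0z$ subject to $\underline W\le Gz-Sx\le\overline W$ has the form (1) whenever $G$ has full row rank. Using $Gz-Sx$ as the variable gives $H=(GH_0^{-1}G^\top)^{-1}$ and $F=HS$. This includes hard input bounds combined with two-sided output bounds softened by quadratic penalties.

Let $z^*(x)$ be the optimizer, $\mu=-(Hz^*+Fx+b)$ the signed multiplier, and $y=z^*+\mu$. The Karush-Kuhn-Tucker conditions state that $z^*=\operatorname{sat}(y)$, where sat is the projection onto the box, and that

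$$y+(H-\mathbb I)\operatorname{sat}(y)=-(Fx+b).\tag{2}$$

This is the normal map equation of [18]. Its unique solution $y(x)$ is continuous.

Let $\mathcal Q$ be the set of the $2m$ constraints. We write $i^+$ and $i^-$ for the upper and lower constraints on $z_i$, and put $g_{i^+}=y_i-\overline z_i$ and $g_{i^-}=\underline z_i-y_i$. Thus $g_j>0$ means a positive multiplier, $g_j<0$ a positive slack, and $g_j=0$ a *weakly active* constraint.

*Definition 1. Feasible and optimal sets:* A set $\mathcal A\subseteq\mathcal Q$ is *feasible* if it contains at most one constraint on each variable. It is *optimal at $x$* if

$$\{j:g_j(x)>0\}\subseteq\mathcal A\subseteq\{j:g_j(x)\ge0\}.\tag{3}$$

These $x$ form the region $CR_{\mathcal A}$. The family of sets that are optimal at some $x$ is denoted by $\mathcal O$.

*Definition 2. Non-degeneracy:* An optimal set satisfies *strict complementarity slackness* (SCS) if all $g_j$ are nonzero at some point of its region. Problem (1) is *non-degenerate* if every optimal set satisfies SCS.

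The family $\mathcal O$ consists of the sets accepted by the optimality test (6) of [4], and SCS means that this test has a positive value. In a non-degenerate problem all regions are full-dimensional, with disjoint interiors.

For a feasible $\mathcal A$, let $D$ be the diagonal $0/1$ matrix marking its free variables. Let $c_{\mathcal A}$ contain its active bounds, with zeros elsewhere. Condition (3) says that $y$ lies in a product $C_{\mathcal A}$ of closed intervals and half-lines. There (2) becomes

$$M_Dy+(H-\mathbb I)c_{\mathcal A}=-(Fx+b),\qquad M_D:=\mathbb I+(H-\mathbb I)D.\tag{4}$$

We will also use diagonal matrices $D$ with entries $d_i\in[0,1]$. For any square matrix $K$, multilinearity in the columns gives

$$\det\big(\mathbb I+(K-\mathbb I)D\big)=\sum_E\prod_{i\in E}d_i\prod_{i\notin E}(1-d_i)\det K_{EE},\tag{5}$$

where the empty minor equals 1. In particular $M_D$ is invertible.

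By (4), $\mathcal A$ is optimal exactly when $b$ belongs to the full-dimensional closed polyhedron

$$\mathcal B_{\mathcal A}=-M_DC_{\mathcal A}-(H-\mathbb I)c_{\mathcal A}+\operatorname{range}F.$$

It satisfies SCS exactly when $b$ is interior to $\mathcal B_{\mathcal A}$. Hence (1) is non-degenerate for almost every $b$.

*Definition 3. Shattering:* A family of subsets of $\mathcal Q$ *shatters* $\mathcal T$ if its intersections with $\mathcal T$ give all subsets of $\mathcal T$. It *strongly shatters* $\mathcal T$ if it contains a cube $\{\mathcal A\cup\mathcal T':\mathcal T'\subseteq\mathcal T\}$ with $\mathcal A\cap\mathcal T=\emptyset$.

**Lemma 1** ([13]–[15]; see [16, Sec. 2 and Thms. 3.1, 3.2]).

*a) The size of a family is at least the number of sets it strongly shatters, and at most the number of sets it shatters.*

*b) If the lower bound is an equality, the family is called ample. Every shattered set is then strongly shattered, and any two members $\mathcal A,\mathcal A'$ are joined within the family by $|\mathcal A\triangle\mathcal A'|$ single insertions or deletions.*

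## III. LOWER BOUND AND DOWNWARD EXPLORATION

Let $\mathcal I$ consist of the feasible sets whose variables index linearly independent rows of $F$. If $i_k$ is the number of independent sets of $k$ rows, then

$$\nu(F):=|\mathcal I|=\sum_k2^ki_k.$$

Call $F$ *uniform* if any $\min\{m,n\}$ of its rows are independent. In that case $\nu(F)=\sum_{k\le n}2^k\binom mk$, the number of feasible sets with at most $n$ elements.

**Theorem 1 (Lower bound).** *Every problem (1) satisfies $|\mathcal O|\ge\nu(F)$. For all $H$, $F$, $\underline z$ and $\overline z$ there is an offset $b$ with $|\mathcal O|=\nu(F)$.*

The proof rests on the following lemma. Let $h_i>0$ be the maximum of $|(Hz+b)_i|$ over the box.

**Lemma 2.** *Let $\mathcal T\in\mathcal I$ have variable set $I$. All constraints of $\mathcal T$ are weakly active at some point*

$$x=F_I^\top(F_IF_I^\top)^{-1}w,\qquad |w_i|\le h_i\ \ (i\in I).$$

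*Proof:* Let $\theta\in\mathbb R^I$ collect the bounds selected by $\mathcal T$, and write $x(w)$ for the displayed point. Let $\hat z(w)$ minimize the cost at $x(w)$ over the face $z_I=\theta$ of the box. It is continuous in $w$.

The map $w\mapsto-(H\hat z(w)+b)_I$ sends $\prod_{i\in I}[-h_i,h_i]$ into itself, so it has a fixed point by Brouwer's theorem. There $F_Ix=w$, and hence the components of the cost gradient in $I$ vanish. The other components satisfy their optimality conditions by the definition of $\hat z$. Thus $\hat z=z^*(x)$, $\mu_I=0$ and $y_I=\theta$. ■

*Proof (Theorem 1):* At the point given by Lemma 2, condition (3) leaves the membership of every constraint of $\mathcal T$ free. So $\mathcal O$ strongly shatters every $\mathcal T\in\mathcal I$, and Lemma 1-a gives the bound.

For sharpness, fix for each minimal dependent set of rows a vector $c\ne0$ supported on it with $c^\top F=0$. Choose $b_0$ with $c^\top b_0\ne0$ for all these vectors, and put $b=\tau b_0$. By (2),

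$$c^\top y(x)=-\tau c^\top b_0+O(1)\tag{6}$$

uniformly in $x$ and $\tau$.

Suppose that $\mathcal O$ shatters a set $\mathcal T\notin\mathcal I$ with bounds $\theta$. This set is contained in an optimal set, so it is feasible. Its variables therefore contain the support of one of the vectors $c$. Shattering provides points $x,x'$ with

$$c_i(y_i(x)-\theta_i)\ge0\ge c_i(y_i(x')-\theta_i)$$

on that support. Summing contradicts (6) when $\tau$ is large. For such $\tau$ only members of $\mathcal I$ are shattered, and Lemma 1-a gives $|\mathcal O|\le\nu(F)$. ■

*Remark 2.* In degenerate problems Theorem 1 also counts lower-dimensional regions, and this cannot be avoided. For example, $n=1$, $H=\mathbb I$, $F=(1,\dots,1)^\top$, $b=0$ and bounds $\pm1$ give only three full-dimensional regions.

Call problem (1) *minimal* if $|\mathcal O|=\nu(F)$. By *downward exploration* we mean starting from the empty set and repeatedly testing all one-element extensions of the optimal sets found.

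**Theorem 2 (Minimal problems).** *Problem (1) is minimal if and only if every set shattered by $\mathcal O$ belongs to $\mathcal I$. In that case:*

*a) The problem is non-degenerate.*

*b) The family $\mathcal O$ is ample. Any two optimal sets are joined by a sequence of optimal sets, changing one constraint at a time, in which no constraint changes twice.*

*c) If the empty set is optimal, downward exploration finds all optimal sets.*

*Proof:* If only members of $\mathcal I$ are shattered, then $|\mathcal O|\le|\mathcal I|$, and Theorem 1 gives equality. Conversely, let $|\mathcal O|=|\mathcal I|$. All members of $\mathcal I$ are strongly shattered, so by Lemma 1-a no other set is, and $\mathcal O$ is ample. Lemma 1-b then gives the stated equivalence and b). Applying b) to $\emptyset$ and $\mathcal A$ gives c).

For a), suppose that an optimal $\mathcal A$ violates SCS. Then $b$ is on the boundary of $\mathcal B_{\mathcal A}$, so an arbitrarily small change of $b$ removes $\mathcal A$ from $\mathcal O$. A small change creates no new optimal set, because the finitely many polyhedra $\mathcal B_{\mathcal A'}$ are closed. The perturbed problem contradicts Theorem 1. ■

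*Example 1 (A problem requiring upward exploration):* Let $n=1$, $b=0$ and

$$H=\begin{bmatrix}1&-1&-1\\-1&3&0\\-1&0&3\end{bmatrix},\quad F=\begin{bmatrix}1\\-3\\-3\end{bmatrix},\quad \overline z=-\underline z=\begin{bmatrix}1\\3\\4\end{bmatrix}.$$

As $x$ increases from zero, the optimal sets are

$$\emptyset\to\{1^+\}\to\{1^+,2^+\}\to\{1^+,2^+,3^+\}\to\{2^+,3^+\}\to\{1^-,2^+,3^+\},$$

with changes at $x=\frac13,\frac83,\frac{11}3,6,8$. The sets for $x<0$ are their mirror images. Thus $|\mathcal O|=11$, whereas $\nu(F)=7$. Downward exploration misses the last two sets and their mirror images.

We next ask when minimality holds irrespective of the bounds and the offset. Let $F$ be uniform and $m\ge n$. For a set $I$ of $n$ variables with complement $J$, define

$$K_I=H_{JJ}-F_JF_I^{-1}H_{IJ}.$$

Recall that a P-matrix is a square matrix whose principal minors are all positive.

**Theorem 3 (Criterion for minimality).** *Let $F$ be uniform and $m\ge n$.*

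*a) If every $K_I$ is a P-matrix, then for all bounds and offsets at most $\nu(F)$ optimal sets satisfy SCS. In particular, every non-degenerate problem with these $H$ and $F$ is minimal.*

*b) If some $K_I$ has a negative principal minor, then for any bounds there is an offset for which the problem is non-degenerate and not minimal.*

For $n=1$ and $F>0$, the condition in a) reads $H_{EE}^{-1}F_E>0$ for all $E$. This is the $n$-step vector condition of Pang and Chandrasekaran [19].

*Proof:* We first show that all $K_I$ are P-matrices if and only if the following holds.

(Z) For every diagonal $D$ with entries in $[0,1]$ and every $\xi\ne0$, the vector $w=-M_D^{-1}F\xi$ has at most $n-1$ zero entries.

If $w_I=0$, the equation $M_Dw=-F\xi$ is equivalent to

$$\xi=-F_I^{-1}H_{IJ}D_Jw_J,\qquad\big(\mathbb I+(K_I-\mathbb I)D_J\big)w_J=0.$$

Also, $w=0$ exactly when $\xi=0$. So (Z) says that the last matrix is nonsingular for all $I$ and $D$. Its determinant equals 1 at $D=0$. By (5) and continuity, it never vanishes exactly when $K_I$ is a P-matrix.

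a) Suppose that the optimal sets satisfying SCS shatter a set of $n+1$ constraints, with variables $I'$ and bounds $\theta$. By (Z), any $n$ rows of $M_D^{-1}F$ are independent. The linear dependency $c(D)$ among its rows in $I'$, given by signed minors, therefore has no zero entry. By continuity, the signs $s_i$ of its entries do not depend on $D$.

Shattering gives points $x,x'$ with

$$s_i(y_i(x)-\theta_i)>0>s_i(y_i(x')-\theta_i),\qquad i\in I'.$$

Put $w=y(x)-y(x')$. Since $\operatorname{sat}y(x)-\operatorname{sat}y(x')=Dw$ for some diagonal $D$ with entries in $[0,1]$, equation (2) gives $w=-M_D^{-1}F(x-x')$. Hence $c(D)^\top w_{I'}=0$, although every term of this sum is positive.

Thus only feasible sets with at most $n$ elements are shattered, and Lemma 1-a gives the claim.

b) Let $\det(K_I)_{EE}<0$, and let $\mathcal T$ consist of the upper constraints on $I$. Impose $y_I=\overline z_I$ and eliminate $x$ from (2). The points where $\mathcal T$ is weakly active then correspond to the solutions of

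$$\varphi(y_J):=y_J+(K_I-\mathbb I)\operatorname{sat}(y_J)=\beta,$$

where $\beta$ is an affine function of $b$ with range $\mathbb R^J$.

Let $C$ be the open cell where the coordinates in $E$ lie strictly between their bounds and the others exceed their upper bounds. On the closure of $C$, the map $\varphi$ is affine with determinant $\det(K_I)_{EE}<0$. Choose $b$ such that $\beta\in\varphi(C)$ and the problem is non-degenerate. This is possible because $\varphi(C)$ is open.

The map $\varphi$ is a bounded perturbation of the identity, so its degree is $+1$. The solution in $C$ has index $-1$. Hence there is another solution, and it lies outside the closure of $C$. The two solutions give two cubes in $\mathcal O$ with direction set $\mathcal T$ that differ in some constraint $j\notin\mathcal T$. Then $\mathcal T\cup\{j\}$ is shattered and has $n+1$ elements. By Theorem 2 the problem is not minimal. ■

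In applications the parameter is confined to an operating range. The lower bound then depends on how many directions are strongly excited within that range.

Let $\hat F=\operatorname{diag}(h)^{-1}F$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and largest row norm $\rho$. Let $e_k$ be the $k$th elementary symmetric function of the $\sigma_j^2$.

**Theorem 4 (Bounded parameter sets).** *Let $1\le k\le\min\{m,n\}$ and suppose that $r^2\sum_{j\ge k}\sigma_j^2\ge2k^2m$. Then at least*

$$\max\{3^k,\ 2^{k-1}e_k/\rho^{2k}\}$$

*active sets are optimal somewhere in the ball $\|x\|_2\le r$.*

*Proof:* We use volume sampling, as in [20]. Put $\Gamma_I=\hat F_I\hat F_I^\top$, so that $\sum_{|I|=k}\det\Gamma_I=e_k$. Draw a $k$-set $I$ with probability $\det\Gamma_I/e_k$. For nonsingular $\Gamma_I$,

$$\det\Gamma_I\operatorname{tr}\Gamma_I^{-1}=\sum_{i\in I}\det\Gamma_{I\setminus\{i\}}.$$

Together with $ke_k\ge e_{k-1}\sum_{j\ge k}\sigma_j^2$, this gives

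$$\mathbb E\operatorname{tr}\Gamma_I^{-1}\le\frac{me_{k-1}}{e_k}\le\frac{r^2}{2k}.$$

So $\operatorname{tr}\Gamma_I^{-1}\le r^2/k$ with probability at least $1/2$. Since $\det\Gamma_I\le\rho^{2k}$, at least $e_k/(2\rho^{2k})>0$ sets $I$ have this property.

For each such $I$ and each of the $2^k$ choices of bounds, the point of Lemma 2 satisfies $\|x\|^2\le k\operatorname{tr}\Gamma_I^{-1}\le r^2$. The sets that are optimal in the ball therefore strongly shatter all these choices and their subsets. A single $I$ already contributes $3^k$ sets. Lemma 1-a completes the proof. ■

Theorem 4 remains valid if further constraints, such as hard state constraints, are added and stay inactive on the ball.

Finally, replace the box in (1) by a product $U_1\times\dots\times U_p$ of full-dimensional polytopes. Partition $z$, $\mu$ and the rows of $F$ into corresponding blocks $z_k$, $\mu_k$ and $F_k$.

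A face is *optimal at $x$* if it contains $z^*(x)$ and its normal cone contains $\mu(x)$. For simple polytopes, optimal faces are optimal active sets. Their regions are full-dimensional under SCS, which here means that both inclusions hold in the relative interior for some $x$.

**Theorem 5 (Products of polytopes).** *The number of optimal faces is at least the number of sets $I\subseteq\{1,\dots,p\}$ for which one can choose one row from each $F_k$, $k\in I$, so that the chosen rows are linearly independent.*

*Proof:* Say that a family in a finite product $V_1\times\dots\times V_p$ strongly shatters $I$ if it contains a product whose factors have two elements for $k\in I$ and one element otherwise. The lower bound of Lemma 1-a persists, by induction on $p$. Let $\mathcal F'$ be the projection of the family $\mathcal F$ onto the first $p-1$ factors. Let $\mathcal F''$ contain the members of $\mathcal F'$ with at least two extensions in $\mathcal F$. Then $|\mathcal F|\ge|\mathcal F'|+|\mathcal F''|$. A strongly shattered $I$ is strongly shattered by $\mathcal F'$ if $p\notin I$. Otherwise $I\setminus\{p\}$ is strongly shattered by $\mathcal F''$.

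Take $V_k$ to be the set of nonempty faces of $U_k$. Fix a nonempty $I$ as in the statement, and restrict $x$ to the span $L$ of the chosen rows. Let $Z_k$ be the orthogonal projection of $-F_k^\top U_k$ onto $L$. It contains a segment parallel to the row chosen from $F_k$. Hence the polytopes $Z_k$, $k\in I$, have positive mixed volume in $L$ [21, Thm. 5.1.8].

For each face $\Phi$ of $U_k$, let $X_{k,\Phi}$ contain the points $x\in L$ where $z_k^*\in\Phi$ and $\mu_k$ is in the normal cone of $\Phi$. For fixed $k$, these closed sets cover $L$. Let $v_{k,\Phi}\in Z_k$ be the image of a vertex of $\Phi$. On $X_{k,\Phi}$ this vertex maximizes $\mu_k^\top z_k$ over $U_k$. Since $\mu_k+F_kx$ is bounded, there is a constant $\beta>0$ with

$$v_{k,\Phi}^\top x\ge\max_{v\in Z_k}v^\top x-\beta\qquad\text{on }X_{k,\Phi}.$$

Lemma 3 in the Appendix gives a point lying in two of the sets $X_{k,\Phi}$ for every $k\in I$. The faces that are optimal at one point form a product over $k$. So the optimal faces strongly shatter $I$. They also strongly shatter the empty set, and the bound follows. ■

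## IV. APPLICATION TO MODEL PREDICTIVE CONTROL

Consider the plant $x_{t+1}=Ax_t+Bu_t$ with $n$ states and $n_u$ inputs, and the cost

$$\tfrac12x_N^\top Px_N+\tfrac12\sum_{t=0}^{N-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).$$

The parameter is $x_0\in\mathbb R^n$, and only the inputs are constrained. With bounds $\underline u\le u_t\le\overline u$, this is (1) with $m=n_uN$, $b=0$ and $H=\mathbb I\otimes R+H'$. Setting $P_N=P$ and $P_t=Q+A^\top P_{t+1}A$, the blocks are

$$F_t=B^\top P_{t+1}A^{t+1},\qquad H'_{ts}=B^\top P_{t+1}A^{t-s}B\quad(t\ge s).\tag{7}$$

**Theorem 6 (Size of explicit MPC).**

*a) Fix bounds $\underline u<0<\overline u$. For almost all $(A,B,Q,R,P)$ with positive definite weights, and for every $N$, the problem is non-degenerate and has at least*

$$\sum_{k\le n}2^k\binom{n_uN}{k}$$

*full-dimensional regions. The first component of $u_0^*$ takes at least $\sum_{k\le n-1}2^k\binom{n_uN-1}{k}$ distinct affine laws on them.*

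*b) Fix any controllable $(A,B)$ with $A$ invertible. For almost all $Q,P\succ0$, every $R\succ0$, every full-dimensional polytope $U$ and every $N$, the problem with constraints $u_t\in U$ has at least $\binom{\lfloor N/n\rfloor}{n}$ optimal faces.*

The second count in a) shows that merging regions with a common first input cannot reduce the controller below order $N^{n-1}$.

*Proof:* a) We verify three properties.

1. $F$ is uniform.
2. For each feasible $\mathcal A$, take any $\min\{m,n+1\}$ of the affine multiplier and slack functions defining $CR_{\mathcal A}$ that belong to distinct variables. These functions are linearly independent.
3. Distinct feasible sets in which $z_1$ is free give affine laws for $z_1$ with distinct constant terms.

Over all horizons, these properties require countably many rational functions of the data to be nonzero. It suffices to show that each is nonzero for some data, with the weights allowed to be semidefinite.

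Take $Q=0$, $P=\mathbb I$, $R=\mathbb I/\varepsilon$, $A=\operatorname{diag}(\lambda_i)$ with distinct $\lambda_i>0$, and $B_{ij}=\lambda_i^{j/n_u}$. Multiply the cost by $\varepsilon$ and use the parameter $\xi=\varepsilon A^Nx_0$. By (7), row $a$ of $F$ becomes

$$f_a^\top=(\lambda_1^{\kappa_a},\dots,\lambda_n^{\kappa_a}),$$

where the exponents $\kappa_a=N-1-t+j/n_u$ of the variables $a=(t,j)$ are distinct. The Hessian becomes $\mathbb I+\varepsilon H'$ with $H'_{aa'}=f_a^\top f_{a'}$.

Property 1 holds because generalized Vandermonde determinants are nonzero.

As $\varepsilon\to0$, the functions in property 2 tend to $\pm(f_a^\top\xi+\theta_a)$ with $\theta_a\ne0$. For $m\le n$ these are independent by property 1. Otherwise, replace $\lambda$ by $s\lambda$ and expand the determinant of the $n+1$ rows $(f_a^\top,\theta_a)$ along its last column. The result is a sum of distinct powers of $s$ with nonzero coefficients, so it is nonzero for some $s>0$.

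By (4), the constant term in property 3 is

$$-\varepsilon\sum_a(c_{\mathcal A})_a\sum_i\lambda_i^{\kappa_1+\kappa_a}+O(\varepsilon^2).$$

Distinct sets have distinct vectors $c_{\mathcal A}$, so the same scaling separates these terms.

Now assume the three properties, and suppose that an optimal $\mathcal A$ violates SCS. By Motzkin's theorem of the alternative, a positive combination of some functions defining $CR_{\mathcal A}$ is identically zero. These functions all vanish at any point of $CR_{\mathcal A}$. They therefore belong to distinct variables and span a space of dimension at most $n$. Some subset of at most $n+1$ of them is dependent, contrary to property 2. The problem is thus non-degenerate, and Theorem 1 gives the first count.

Let $\mathcal T$ be a feasible set of at most $n-1$ constraints on variables other than $z_1$. Lemma 2, applied to $\mathcal T\cup\{1^+\}$, shows that the optimal sets with $z_1$ free strongly shatter $\mathcal T$. Lemma 1-a and property 3 give the second count.

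b) For $Q=0$ and $P=\mathbb I$, equation (7) gives $F_t=(A^{N-1-t}B)^\top A^N$. The minors of $F$ are polynomials in $(Q,P)$. So for almost all weights, a set of rows of $F$ is independent whenever the corresponding columns of the matrices $A^{N-1-t}B$ are.

Form $\lfloor N/n\rfloor$ disjoint groups of $n$ consecutive stages. The columns of each group span $\mathbb R^n$, by controllability and the invertibility of $A$. From any $n$ groups we can therefore select independent columns, one from each group. Different choices of groups give different sets of stages, and Theorem 5 applies. ■

Theorem 1 attains its bound by choosing an offset, which regulation problems do not have. The next result shows that the bound is nevertheless attained by controllers of every order.

**Theorem 7 (Exact count at every horizon).** *Let $n_u=1$, and let $A$ have distinct eigenvalues in $(0,1)$. Let $Q\succeq0$ and $P=Q+A^\top PA$, and assume that $(B^\top P,A)$ is observable. There is an $R_0$, depending only on $(A,B,Q)$, with the following property. For all $R\ge R_0$, all $N$ and all bounds $\underline u<0<\overline u$, a non-degenerate problem has exactly*

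$$\sum_{k\le n}2^k\binom Nk$$

*critical regions, and downward exploration finds them all.*

*For fixed bounds and eigenvalues outside a null set, non-degeneracy holds at all horizons for all but countably many $R$.*

*Proof:* Put $\varepsilon=1/R$ and $c=PB$. After scaling the cost and the parameter by $\varepsilon$, equation (7) gives

$$H=\mathbb I+\varepsilon H',\qquad H'_{ts}=c^\top A^{|t-s|}B,\qquad F_t=c^\top A^{t+1}.$$

By observability, $F$ is a generalized Vandermonde matrix times an invertible matrix, so it is uniform. If $N\le n$, Theorem 1 shows that all $3^N$ feasible sets are optimal. For $N>n$ we verify (Z).

Let $(\mathbb I+\varepsilon H'D)w=-F\xi$ with $\xi\ne0$. Define

$$\xi_0=\xi,\qquad\xi_{t+1}=A\xi_t+\varepsilon Bd_tw_t.$$

Substitution shows that the tail $(w_t,\dots,w_{N-1})$ solves the same type of equation, with horizon $N-t$ and parameter $\xi_t$.

Since $A$ is stable, the induced $\infty$-norms of $H'$ and $F$ are bounded independently of the horizon. A Neumann series therefore gives

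$$w_t=-c_t^\top\xi_t,\quad \xi_{t+1}=A_t\xi_t,\qquad c_t=A^\top c+O(\varepsilon),\quad A_t=A+O(\varepsilon),$$

uniformly in $t$, $N$ and $D$. Extend this system to $t\ge N$ with $c_t=A^\top c$ and $A_t=A$.

For small $\varepsilon$, the map $\xi_t\mapsto-(w_t,\dots,w_{t+n-1})$ is close to the invertible observability matrix of $(c^\top A,A)$. Hence $w$ is a nonzero solution of a monic recurrence of order $n$ whose coefficients are within $O(\varepsilon)$ of those of the characteristic polynomial of $A$. By Lemma 4 in the Appendix, $w$ has at most $n-1$ zeros once $\varepsilon$ is small enough.

This proves (Z). Theorems 3-a and 2 give the count and the completeness of downward exploration, since the empty set is optimal at $x_0=0$.

For the last statement, use modal coordinates. As $\varepsilon\to0$, the functions defining a region tend to $\pm(\sum_i\lambda_i^t\xi^{(i)}+\theta_t)$, where $\xi^{(i)}$ are rescaled modal components. The scaling argument in the proof of Theorem 6 shows that these limits have property 2 at all horizons, for almost all eigenvalues. The relevant minors are rational in $\varepsilon$, so each excludes only finitely many values of $R$. ■

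*Example 2 (Size of the bound):* For one input and two states, the bound of Theorem 6-a is $2N^2+1$. It equals $4521$ for $n=4$ and $N=10$, and $45\,235\,089$ for $n=8$ and $N=20$. The much smaller counts in [4, Table III] concern problems with hard state bounds, to which this theorem does not apply.

## V. CONCLUSION

For box-constrained mpQP on the whole parameter space, the minimum number of optimal active sets over all offsets was determined exactly. It depends only on the linear dependencies among the rows of $F$, and not on the Hessian or the bounds. An enumeration that returns fewer than $\nu(F)$ sets has therefore missed some. Problems attaining the minimum are non-degenerate, and they need no upward exploration if the empty set is optimal.

For almost all input-constrained controllers the number of regions is at least of order $N^n$, and the bound is exact for the plants of Theorem 7. Sharp bounds under hard state constraints, and for the full-dimensional regions of degenerate problems, remain open.

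## APPENDIX

### TWO AUXILIARY LEMMAS

The first lemma is a covering statement of Lebesgue type. Related statements are proved with toric varieties in [22].

**Lemma 3.** *Let $Z_1,\dots,Z_d\subset\mathbb R^d$ be polytopes with positive mixed volume, and let $\beta>0$. For each $k$, let finitely many closed sets $X_{k,a}$ cover $\mathbb R^d$. Suppose that points $v_{k,a}\in Z_k$ satisfy*

$$v_{k,a}^\top x\ge\max_{v\in Z_k}v^\top x-\beta\qquad\text{on }X_{k,a}.$$

*Then some point lies in at least two members of each of the $d$ covers.*

*Proof:* Call $v_{k,a}$ *good at $x$* if it satisfies the displayed inequality with $2\beta$ in place of $\beta$.

For all sufficiently large $x$ there is an $\eta\ne0$ such that every good $v_{k,a}$, for every $k$, maximizes $\eta^\top v$ over $Z_k$. Otherwise, take a sequence of counterexamples tending to infinity. Pass to a subsequence with the same good points and with $x/\|x\|$ convergent. The limit is such an $\eta$, a contradiction.

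Choose points $o_k$ in the relative interiors of the $Z_k$. Their sum is interior to $\sum_kZ_k$. We can thus take a closed ball $\Omega$, centered at zero, such that on $\partial\Omega$ the preceding property holds and

$$\sum_k\max_{v\in Z_k}(v-o_k)^\top x>4d\beta.\tag{8}$$

Suppose that the conclusion fails. By compactness, the sets $X_{k,a}\cap\Omega$ have open neighborhoods on which $v_{k,a}$ is good and for which the conclusion still fails. For each $k$, take a smooth partition of unity $\pi_{k,a}$ near $\Omega$ subordinate to these neighborhoods, and put $\phi_k=\sum_a\pi_{k,a}v_{k,a}$. Near each point of $\Omega$, at least one $\phi_k$ is constant.

For $\alpha\in[1,2]^d$, the map $\phi_\alpha=\sum_k\alpha_k\phi_k$ sends $\Omega$ into $Z_\alpha=\sum_k\alpha_kZ_k$. It sends $\partial\Omega$ into $\partial Z_\alpha$, because each image point maximizes some $\eta\ne0$. By (8),

$$\Big(\phi_\alpha(x)-\sum_k\alpha_ko_k\Big)^\top x>0\qquad\text{on }\partial\Omega.$$

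Its degree is therefore 1 throughout the interior of $Z_\alpha$, and 0 outside $Z_\alpha$. Consequently,

$$\int_\Omega\det\Big(\sum_k\alpha_k\nabla\phi_k(x)\Big)dx=\operatorname{vol}Z_\alpha.$$

Both sides are polynomials in $\alpha$. The coefficient of $\alpha_1\cdots\alpha_d$ on the right is $d!$ times the mixed volume, which is positive. On the left it is zero, since at each $x$ some $\nabla\phi_k$ vanishes. This is a contradiction. ■

The second lemma uses the classical factorization argument for disconjugate difference equations [23].

**Lemma 4.** *Let $0<\lambda_1<\dots<\lambda_n$. There is a $\delta>0$ with the following property. Consider*

$$w_{t+n}+\gamma_{t,n-1}w_{t+n-1}+\dots+\gamma_{t,0}w_t=0,\qquad t\ge0,$$

*with coefficients always within $\delta$ of those of $\prod_i(\zeta-\lambda_i)$. Then no nonzero solution has indices $t_0<\dots<t_n$ with $(-1)^jw_{t_j}\ge0$ for all $j$. In particular, a nonzero solution has at most $n-1$ zeros.*

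*Proof:* We use induction on $n$. For $n=1$, a nonzero solution has a strict constant sign.

For $n>1$, the unperturbed companion matrix has the dominant eigenvector $(1,\lambda_n,\dots,\lambda_n^{n-1})$. In eigenvector coordinates, consider the cones $\max_{i<n}|\omega_i|\le\epsilon\,\omega_n$. The matrix maps the nonzero points of each such cone into its interior, and so do all sufficiently close matrices. For small $\delta$ there is thus a positive solution $p$ whose ratios $a_t=p_{t+1}/p_t$ stay as close to $\lambda_n$ as desired.

Divide the recurrence operator on the right by the operator $w\mapsto(w_{t+1}-a_tw_t)_t$. The remainder is zero, because both operators annihilate $p$. The quotient is monic of order $n-1$. Its coefficients are polynomials in the $\gamma_{t,i}$ and $a_t,\dots,a_{t+n-1}$, so they are close to those of $\prod_{i<n}(\zeta-\lambda_i)$. The induction hypothesis therefore applies to

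$$v_t=w_{t+1}-a_tw_t=p_{t+1}\Big(\frac{w_{t+1}}{p_{t+1}}-\frac{w_t}{p_t}\Big).$$

If $v=0$, then $w$ is a nonzero multiple of $p$ and has a strict constant sign. Otherwise, indices $t_0<\dots<t_n$ as in the statement give indices $s_j\in[t_j,t_{j+1})$ with $(-1)^{j+1}v_{s_j}\ge0$ for $0\le j<n$. This contradicts the induction hypothesis for $-v$.

Finally, $n$ zeros together with any later index would form a forbidden sequence for $w$ or $-w$. ■

## REFERENCES

[1] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, pp. 3–20, 2002.

[2] P. Tøndel, T. A. Johansen, and A. Bemporad, "An algorithm for multi-parametric quadratic programming and explicit MPC solutions," *Automatica*, vol. 39, pp. 489–497, 2003.

[3] A. Gupta, S. Bhartiya, and P. Nataraj, "A novel approach to multiparametric quadratic programming," *Automatica*, vol. 47, pp. 2112–2117, 2011.

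[4] P. Ahmadi-Moshkenani, T. A. Johansen, and S. Olaru, "Combinatorial approach toward multiparametric quadratic programming based on characterizing adjacent critical regions," *IEEE Trans. Autom. Control*, vol. 63, pp. 3221–3231, 2018.

[5] R. Oberdieck, N. A. Diangelakis, and E. N. Pistikopoulos, "Explicit model predictive control: A connected-graph approach," *Automatica*, vol. 76, pp. 103–112, 2017.

[6] D. Arnström and D. Axehill, "A high-performant multi-parametric quadratic programming solver," arXiv:2404.05511, 2024.

[7] S. Columbano, K. Fukuda, and C. N. Jones, "An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices," arXiv:0807.2318, 2008.

[8] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Comput. Geom.*, vol. 3, 2012.

[9] X. Li, K. Liu, and K. You, "APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs," arXiv:2606.03862, 2026.

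[10] M. M. Seron, G. C. Goodwin, and J. A. De Doná, "Characterisation of receding horizon control for constrained linear systems," *Asian J. Control*, vol. 5, pp. 271–286, 2003.

[11] M. Mönnigmann, "On the structure of the set of active sets in constrained linear quadratic regulation," *Automatica*, vol. 106, 2019.

[12] T. Zaslavsky, "Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes," *Mem. Amer. Math. Soc.*, no. 154, 1975.

[13] B. Bollobás and A. J. Radcliffe, "Defect Sauer results," *J. Combin. Theory Ser. A*, vol. 72, 1995.

[14] J. Lawrence, "Lopsided sets and orthant-intersection by convex sets," *Pacific J. Math.*, vol. 104, 1983.

[15] H.-J. Bandelt, V. Chepoi, A. Dress, and J. Koolen, "Combinatorics of lopsided sets," *European J. Combin.*, vol. 27, 2006.

[16] J. Chalopin, V. Chepoi, S. Moran, and M. K. Warmuth, "Unlabeled sample compression schemes and corner peelings for ample and maximum classes," arXiv:1812.02099, 2018.

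[17] B. Gärtner and E. Welzl, "Vapnik-Chervonenkis dimension and (pseudo-)hyperplane arrangements," *Discrete Comput. Geom.*, vol. 12, 1994.

[18] S. M. Robinson, "Normal maps induced by linear transformations," *Math. Oper. Res.*, vol. 17, 1992.

[19] J.-S. Pang and R. Chandrasekaran, "Linear complementarity problems solvable by a polynomially bounded pivoting algorithm," *Math. Program. Study*, vol. 25, 1985.

[20] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[21] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

[22] R. Karasev, "Covering dimension using toric varieties," *Topology Appl.*, vol. 177, 2014.

[23] P. Hartman, "Difference equations: Disconjugacy, principal solutions, Green's functions, complete monotonicity," *Trans. Amer. Math. Soc.*, vol. 246, 1978.
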